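\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bPi}{\mathbf{\Pi}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\PPM}{PPM}
\DeclareMathOperator*{\hilb}{hilb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{On the Consistency of Universal Markov Orders: \\
  A Proof from the Gibbs Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The universal Markov order of a string is the least order at which
  the maximum Markov likelihood reaches the probability assigned by a
  universal code. D\k{e}bowski proved in 2020 that this estimator
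  converges almost surely to the Markov order, finite or infinite, of
  every stationary ergodic process over a finite alphabet. We prove
  this theorem in two paragraphs, applying the Gibbs inequality once
  to the sample and once to the source. The only result quoted without
  proof is the ergodic theorem for block frequencies. We need no
  Barron lemma, no monotonicity of empirical entropies, and no
  identities for mutual information. The same approach shortens the
  proofs of the two other principal properties of the estimator, the
  logarithmic upper bound and the vocabulary bound for mutual
  information. From the latter we remove the assumptions of
  stationarity and of a positive R\'enyi entropy rate.
\end{abstract}

\section{Introduction}
\label{secIntro}

Let $\X$ be an alphabet of $D$ symbols, $2\le D<\infty$. We write
$x_j^k$ for the string $x_jx_{j+1}\ldots x_k$, which is empty if
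$k=j-1$, and $\log$ for the binary logarithm. Given a probability
measure $P$ on infinite sequences with coordinates $X_1,X_2,\ldots$,
we put $P(x_1^n):=P(X_1^n=x_1^n)$. A \emph{kernel of order} $k$ is a
family of probability distributions $q(\cdot|u)$ on $\X$ indexed by
contexts $u\in\X^k$. A stationary measure $P$ has the kernels
$P_k(a|u):=P(ua)/P(u)$, chosen arbitrarily where $P(u)=0$. Its
\emph{Markov order} $M^P$ is the least $k\ge 0$ such that
\begin{align}
  \label{Markov}
  P(x_1^n)=P(x_1^k)\prod_{i=k+1}^n P_k(x_i|x_{i-k}^{i-1})
  \quad\text{for all $n>k$ and all $x_1^n$},
\end{align}
and $M^P:=\infty$ if there is no such $k$. Both sides of
(\ref{Markov}) sum to one over $\X^n$, so it suffices to check the
equality where $P(x_1^n)>0$.

Many consistent estimators of $M^P$ are known, see for example
\cite{CsiszarShields00,MorvaiWeiss05,PeresShields05}. The idea of
comparing empirical entropies with the length of a universal code is
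due to Merhav, Gutman, and Ziv \cite{MerhavGutmanZiv89}. Ryabko and
Astola \cite{RyabkoAstola06} used it to test the hypothesis $M^P\le k$
with an arbitrary code. D\k{e}bowski \cite{Debowski20} then defined the
estimators called universal Markov orders. His main result
\cite[Theorem 4]{Debowski20} is that they converge to $M^P$ almost
surely for every universal code and every stationary ergodic $P$. Our
aim is to simplify the proof of this theorem.

Besides the ergodic theorem and the maximum likelihood inequality, the
proof in \cite{Debowski20} draws on three facts:
\begin{enumerate}
\item[(a)] the Barron lemma \cite[Theorem 3.1]{Barron85};
\item[(b)] monotonicity of the unnormalized empirical entropy in the
  order, obtained from two preliminary theorems on conditional mutual
  information;
\item[(c)] the strict gap between the conditional entropy of order
  $k<M^P$ and the entropy rate, which is asserted there without proof.
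\end{enumerate}
The closest later argument known to us, \cite[Theorem 2]{Debowski20b},
treats the larger class of unifilar hidden Markov models. It makes no
explicit use of (b), retains (a), and derives the analogue of (c) from
identities for mutual information with the infinite past.

We keep the usual division into overestimation and underestimation.
The original proof is already short, and what we save is its
prerequisites. Fact (a) is replaced by a single Kraft sum, fact (b) is
dropped, and the role of (c) is played by the equality case of the
inequality that gives the maximum likelihood bound. The paper is
organized as follows.
\begin{itemize}
\item Section~\ref{secOrder} contains the definitions and the complete
  proof of consistency. It does not depend on the later sections.
\item Section~\ref{secBounds} obtains the logarithmic bound of
  \cite[Theorem 8]{Debowski20} from one telescoping sum. It also shows
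  that, under a mild condition on the code, the estimated order is
  smaller than the number of distinct substrings of that length. We
  have not seen this inequality elsewhere.
\item Section~\ref{secPPM} derives \cite[Theorems 11--13]{Debowski20}
  from one pointwise inequality, with fewer hypotheses.
\end{itemize}

\section{Consistency of universal Markov orders}
\label{secOrder}

This section introduces the estimator and proves that it is
consistent. We treat the true and the empirical entropies as values of
one function. For a probability distribution $\mu$ on $\X^{k+1}$ and
for $u\in\X^k$, $a\in\X$, put $\mu(u):=\sum_a\mu(ua)$,
$\mu(a|u):=\mu(ua)/\mu(u)$, and
\begin{align}
  h(\mu):=-\sum_{u,a}\mu(ua)\log\mu(a|u)
  =\sum_u\mu(u)\log\mu(u)-\sum_{u,a}\mu(ua)\log\mu(ua),
\end{align}
where terms of zero mass are omitted. The last expression shows that
$h$ is continuous. We recall the classical Gibbs inequality with its
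usual proof.
\begin{theorem}
  \label{theoGibbs}
  For every kernel $q$ of order $k$, we have
  \begin{align}
    \label{Gibbs}
    h(\mu)\le-\sum_{u,a}\mu(ua)\log q(a|u),
  \end{align}
  with equality if and only if $q(a|u)=\mu(a|u)$ whenever $\mu(ua)>0$.
\end{theorem}
\begin{proof}
  We have $\ln t\le t-1$, with equality only at $t=1$. Summing over
  the support of $\mu$ gives
  $\sum\mu(ua)\ln\frac{q(a|u)}{\mu(a|u)}\le\sum\mu(u)q(a|u)-1\le 0$,
  and the first sum vanishes exactly when all the ratios equal one.
\end{proof}

The \emph{conditional entropy} $h_k^P$ of a stationary measure is
$h(\mu)$ for $\mu$ equal to the law of $X_1^{k+1}$, and the
\emph{entropy rate} is $h^P:=\inf_k h_k^P$. For $k<n$, the
\emph{empirical entropy} $h_k(x_1^n)$ is $h(\mu)$ for $\mu$ equal to
the empirical distribution of the $n-k$ blocks $x_{i-k}^i$, $k<i\le n$.
We abbreviate $S_k(x_1^n):=(n-k)h_k(x_1^n)$ and put $S_k(x_1^n):=0$ for
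$k\ge n$. For the empirical distribution, Theorem~\ref{theoGibbs} reads
\begin{align}
  \label{MinLoss}
  S_k(x_1^n)=\min_q\sum_{i=k+1}^n\left[-\log q(x_i|x_{i-k}^{i-1})\right],
\end{align}
where $q$ ranges over the kernels of order $k$.

A \emph{semi-distribution} is a function $\bPi\ge 0$ on finite strings
such that $\sum_w\bPi(w)\le 1$, the sum extending over strings of all
lengths. We write $\bH(w):=-\log\bPi(w)$. We call $\bPi$
\emph{universal} if, for every stationary ergodic $P$,
\begin{align}
  \label{Universal}
  \lim_{n\to\infty}\bH(X_1^n)/n=h^P\quad\text{almost surely}.
\end{align}
\begin{definition}[\cite{Debowski20}]
  The Markov order of a nonempty string $w$ with respect to a
  semi-distribution $\bPi$ is
  \begin{align}
    \bM(w):=\min\{k\ge 0: S_k(w)\le\bH(w)\}.
  \end{align}
  It is called a universal Markov order if $\bPi$ is universal.
\end{definition}
The minimum exists and $\bM(x_1^n)\le n-1$, since $S_{n-1}(x_1^n)=0$.

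We use the Birkhoff ergodic theorem \cite{Birkhoff31} in this form: if
$P$ is stationary ergodic then, almost surely, the relative frequency
of every string $w$ among the blocks of $X_1^n$ of the same length
tends to $P(w)$. Here is the main theorem.
\begin{theorem}[{\cite[Theorem 4]{Debowski20}}]
  \label{theoConsistency}
  Let $P$ be stationary ergodic and let $\bM$ be a universal Markov
  order. Then, whether $M^P$ is finite or infinite,
  \begin{align}
    \lim_{n\to\infty}\bM(X_1^n)=M^P\quad\text{almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  Suppose that $k=M^P$ is finite. Taking $q=P_k$ in (\ref{MinLoss})
  and using (\ref{Markov}), we get $S_k(w)\le-\log P(w)$ for all $w$.
  If $\bM(w)>k$ then $\bH(w)<S_k(w)$, so $P(w)<\bPi(w)$. Hence
  \begin{align}
    \label{Errors}
    \E\,\#\{n\ge 1:\bM(X_1^n)>k\}
    =\sum_{w:\,\bM(w)>k}P(w)\le\sum_w\bPi(w)\le 1.
  \end{align}
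  Thus $\limsup_n\bM(X_1^n)\le M^P$ almost surely. For $M^P=\infty$
  this is trivial.

  Now fix a realization on which all block frequencies tend to their
  probabilities and (\ref{Universal}) holds. We must show that
  $k:=\liminf_n\bM(X_1^n)$ is at least $M^P$, and we may assume that
  $k$ is finite. Then $(n-k)h_k(X_1^n)\le\bH(X_1^n)$ for infinitely
  many $n$. Dividing by $n$ and using the continuity of $h$, we obtain
  \begin{align}
    \label{Optimal}
    h_k^P\le h^P\le h_j^P\quad\text{for all $j\ge k$}.
  \end{align}
  Apply (\ref{Gibbs}) to the law of $X_1^{j+1}$ and the kernel
  $q(a|x_1^j):=P_k(a|x_{j-k+1}^j)$. The left side is $h_j^P$ and, by
  stationarity, the right side is $h_k^P$. So (\ref{Optimal}) forces
  equality, which means that
  \begin{align}
    P_j(x_{j+1}|x_1^j)=P_k(x_{j+1}|x_{j-k+1}^j)
    \quad\text{whenever $P(x_1^{j+1})>0$}.
  \end{align}
  Multiplying over $j=k,\ldots,n-1$ gives (\ref{Markov}). Hence
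  $k\ge M^P$.
\end{proof}

The bound $S_k(w)\le-\log P(w)$ appears in
\cite{RyabkoAstola06,Debowski20}. Bounding the probability of
$\{P<\bPi\}$ by a Kraft sum is the familiar idea behind the Barron
lemma and the type I error bound of \cite{RyabkoAstola06}. In
(\ref{Errors}) we apply it to all lengths at once. This shows that the
expected number of overestimates along the whole sequence is at most
one, without ergodicity or universality; compare the summable error
bound in \cite[Theorem 2]{Debowski20b}. The second paragraph of the
proof uses only $\limsup_n\bH(X_1^n)/n\le h^P$, for the one measure $P$
under consideration.

\section{Two upper bounds}
\label{secBounds}

In this section we bound the order of an individual string. The first
bound is proved in \cite{Debowski20} by a chain rule applied to
extensions of the string, together with a comparison of empirical
entropies for different lengths. If we telescope separately at each
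starting position, we need neither the extensions nor the comparison.
\begin{theorem}[{\cite[Theorem 8]{Debowski20}}]
  \label{theoLog}
  For every semi-distribution, if $\bM(x_1^n)\ge 1$ then
  \begin{align}
    \label{MH}
    \bM(x_1^n)\,\bH(x_1^n)<n\log n.
  \end{align}
  Consequently, for a universal Markov order and a stationary ergodic
  $P$, we have $\limsup_n\bM(X_1^n)/\log n\le 1/h^P$ almost surely,
  where $1/0:=\infty$.
\end{theorem}
\begin{proof}
  Let $c(s,l)\ge 1$ be the number of occurrences of $x_s^{s+l-1}$ in
  $x_1^n$, with $c(s,0):=n$. The empirical conditional probability of
  $x_{s+l}$ given $x_s^{s+l-1}$ is at least $c(s,l+1)/c(s,l)$.
  Therefore
  \begin{align}
    \sum_{l=0}^{n-1}S_l(x_1^n)
    \le\sum_{s=1}^n\sum_{l=0}^{n-s}\log\frac{c(s,l)}{c(s,l+1)}
    \le n\log n.
  \end{align}
  The terms on the left are nonnegative, and the first $\bM(x_1^n)$ of
  them exceed $\bH(x_1^n)$. This proves (\ref{MH}). The asymptotic
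  claim follows by (\ref{Universal}).
\end{proof}

The second bound involves the \emph{vocabulary} $V_k(w)$, the set of
substrings of $w$ of length $k$. We write $V_\bM(w):=V_{\bM(w)}(w)$.
The proof begins with the pigeonhole argument of Morse and Hedlund
\cite{MorseHedlund38} and then deals with the end of the string, where
the resulting recurrence may fail.
\begin{theorem}
  \label{theoVocabulary}
  For every semi-distribution, if $\bH(x_1^n)\ge\log(en)$ then
  \begin{align}
    \bM(x_1^n)<\#V_\bM(x_1^n).
  \end{align}
\end{theorem}
\begin{proof}
  Let $k=\bM(x_1^n)$ and suppose that $\#V_k(x_1^n)\le k$, so that
  $1\le k<n$. Let $v_j$ be the number of distinct prefixes of length
  $j$ of the strings in $V_k(x_1^n)$. Since
  $1=v_0\le v_1\le\cdots\le v_k\le k$, we have $v_j=v_{j+1}$ for some
  $j<k$. Each prefix of length $j$ then has a unique continuation, so
  there is a function $f:\X^j\to\X$ such that
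  \begin{align}
    \label{Rule}
    x_i=f(x_{i-j}^{i-1})
  \end{align}
  for $j<i\le n-k+j+1$. As $j<k$, we have $S_j(x_1^n)>0$, so by
  (\ref{MinLoss}) rule (\ref{Rule}) fails at some position. Let
  $t\le n$ be the first one. Then $t-j>n-k+1$, and the block
  $x_{t-j}^t$ has no earlier occurrence.

  Consider the contexts $u_i:=x_{i-k+1}^{i-1}$ for $k\le i\le n$. If
  $i>t$ then $u_i$ covers positions $t-j,\ldots,t$, so it differs from
  every $u_{i'}$ with $i'<i$. We may therefore define
  $g:\X^{k-1}\to\X$ by $g(u_i):=x_i$ for $i>t$ and, on all other
  contexts, by applying $f$ to the last $j$ symbols. Then $g(u_i)=x_i$
  for all $i\ne t$. In (\ref{MinLoss}), take the kernel that in context
  $u$ outputs $g(u)$ with probability $1-1/n$ and otherwise outputs
  $x_t$. This yields
  \begin{align}
    S_{k-1}(x_1^n)\le\log n+(n-1)\log\frac{n}{n-1}
    \le\log(en)\le\bH(x_1^n),
  \end{align}
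  which contradicts the minimality of $k$.
\end{proof}

\section{PPM vocabulary and mutual information}
\label{secPPM}

We turn to the bounds for mutual information. They concern Prediction
by Partial Matching \cite{Ryabko84,ClearyWitten84} in the version used
in \cite{Debowski18,Debowski20}. The probability $\PPM_k(x_1^n)$ is a
product over the positions $1\le i\le n$. A position $i\le k$
contributes $1/D$. A position $i>k$ contributes $(b+1)/(c+D)$, where
$c$ counts the positions $k<i'<i$ with
$x_{i'-k}^{i'-1}=x_{i-k}^{i-1}$, and $b$ counts those among them with
$x_{i'}=x_i$. In this section, $\bH$ and $\bM$ refer to the
semi-distribution
\begin{align}
  \label{PPMPi}
  \bPi(x_1^n):=\frac{1}{C(n+1)^2}\sum_{k=0}^\infty
  \frac{\PPM_k(x_1^n)}{(k+1)^2},
  \qquad C:=\frac{\pi^4}{36}.
\end{align}
Since $\bPi(x_1^n)\le(n+1)^{-2}\le 1/(en)$,
Theorem~\ref{theoVocabulary} applies to every nonempty string.

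In place of the Stirling estimates of \cite[Theorem A4]{Debowski18}, we
use a standard calculation from the method of types, see
\cite{CoverThomas06}.
\begin{theorem}
  \label{theoPPM}
  For all $k\ge 0$ and $n\ge 1$, we have
  \begin{align}
    -\log\PPM_k(x_1^n)\le
    S_k(x_1^n)+k\log D+(D-1)\,\#V_k(x_1^n)\log(n+1).
  \end{align}
\end{theorem}
\begin{proof}
  The positions $i\le k$ contribute at least $D^{-k}$. A context that
  is followed $N_a$ times by symbol $a$, with $N:=\sum_aN_a\ge 1$,
  contributes
  \begin{align}
    \binom{N+D-1}{D-1}^{-1}\frac{\prod_aN_a!}{N!}
    \ge(n+1)^{-(D-1)}\prod_a\left(\frac{N_a}{N}\right)^{N_a}.
  \end{align}
  Indeed, the binomial coefficient equals $\prod_{r=1}^{D-1}(1+N/r)$,
  and a multinomial probability is at most one. There are at most
  $\#V_k(x_1^n)$ such contexts, and the product of
  $\prod_a(N_a/N)^{N_a}$ over all of them is $2^{-S_k(x_1^n)}$.
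\end{proof}

Write $\bI(u;v):=\bH(u)+\bH(v)-\bH(uv)$. The next proof follows the
outline of \cite[Theorem 11]{Debowski20}. Superadditivity of $S_k$ is
read directly from the maximum likelihood formula, as is done for
unifilar models in \cite{Debowski20b}.
\begin{theorem}
  \label{theoI}
  Let $u$ and $v$ be nonempty strings of total length $m$, and let
  $V:=\#V_\bM(uv)$. Then
  \begin{align}
    \label{IOne}
    \bI(u;v)&\le
    2\left[(D-1)V+\frac{m\log D}{\bH(uv)}+\log C+4\right]\log m,
    \\
    \label{ITwo}
    \bI(u;v)&\le(4D+8)\,V\log m.
  \end{align}
\end{theorem}
\begin{proof}
  Let $k=\bM(uv)\le m-1$. In (\ref{MinLoss}), use for both $u$ and $v$
  the kernel that is optimal for $uv$. The omitted terms are
  nonnegative, so
  \begin{align}
    S_k(u)+S_k(v)\le S_k(uv)\le\bH(uv).
  \end{align}
  For $w\in\{u,v\}$, keep only the $k$-th term of (\ref{PPMPi}). Since
  $w$ has length at most $m-1$ and $V_k(w)\subseteq V_k(uv)$,
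  Theorem~\ref{theoPPM} gives
  \begin{align}
    \bH(w)\le S_k(w)+R,\qquad
    R:=[(D-1)V+4]\log m+k\log D+\log C.
  \end{align}
  Hence $\bI(u;v)\le 2R$. Note that $\log m\ge 1$. Inequality
  (\ref{IOne}) follows since $k\le m\log m/\bH(uv)$ by
  Theorem~\ref{theoLog}. Inequality (\ref{ITwo}) follows since $k<V$ by
  Theorem~\ref{theoVocabulary}, while $\log D\le D-1$ and
  $\log C+4\le 6\le 6V$.
\end{proof}

Inequality (\ref{IOne}) implies \cite[Theorem 11]{Debowski20}, without
the requirement that $u$ and $v$ be longer than $\bM(uv)$. For this
reason, \cite[Theorem 12]{Debowski20} follows just by taking
expectations. Inequality (\ref{ITwo}) controls power-law growth, which
is measured by the Hilberg exponent
\begin{align}
  \hilb_{n\to\infty}s(n):=
  \limsup_{n\to\infty}\frac{\log(1+\max\{s(n),0\})}{\log n}.
\end{align}
\begin{theorem}
  \label{theoHilberg}
  For every probability measure $P$ on infinite sequences over $\X$,
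  \begin{align}
    \hilb_{n\to\infty}\E\bI(X_1^n;X_{n+1}^{2n})
    \le\hilb_{n\to\infty}\E\,\#V_\bM(X_1^n).
  \end{align}
\end{theorem}
\begin{proof}
  Take expectations in (\ref{ITwo}) with $m=2n$. Neither a logarithmic
  factor nor the substitution of $2n$ for $n$ increases a Hilberg
  exponent.
\end{proof}

In \cite[Theorem 13]{Debowski20}, this conclusion is proved for
stationary measures with a positive R\'enyi entropy rate, through an
integral estimate of $\E[1/\bH(X_1^n)]$. That estimate serves only to
control the order by which the vocabulary is indexed, and
Theorem~\ref{theoVocabulary} makes it unnecessary. For related
inequalities and their interpretation in terms of facts and words in
natural language, see \cite{Debowski18,Debowski22}.

\end{document}
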